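# Optimal Switching Cost in Reinforcement Learning with Low Bellman Eluder Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how rarely a reinforcement learner can change its policy when its class of value functions has Bellman eluder dimension $d$. Earlier switching bounds were logarithmic in the number of episodes $K$ and covered only the pointwise form of this dimension. We prove that $O(dH\log\log K)$ switches suffice for $\tilde O(\sqrt K)$ regret at horizon $H$, for both the pointwise and the roll-in form. The algorithm keeps an optimistic policy until the reward it has collected falls a fixed amount short of the reward it predicted. We prove matching lower bounds, and give extensions to low Bellman rank, to linear Bellman completeness, and to update schedules fixed in advance.

## 1. Introduction

Many learning systems can collect data far more easily than they can change their behavior. A treatment protocol must be approved before it is used, a robot controller must be validated, and a recommendation policy must be rolled out across many servers. In such applications the number of policy changes, called the *switching cost* (Bai et al., 2019), matters alongside the regret.

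For tabular problems the answer is known: the switching cost of $\tilde O(\sqrt K)$ regret grows as $\log\log K$ (Qiao et al., 2022). We determine it for general function approximation.

**The Challenge of General Function Classes.** The Bellman eluder dimension (Jin et al., 2021) is a standard condition for learnability with general value functions. Its *pointwise* form covers classes of low eluder dimension, and its *roll-in* form covers problems of low Bellman rank. Qiao, Yin and Wang (2023) asked whether low switching cost is possible under this condition. Xiong et al. (2024) obtained a bound logarithmic in $K$ for the pointwise form. To our knowledge, the roll-in form and the optimal rate for either form have remained open. The doubly logarithmic tabular algorithms estimate the state distribution of every surviving policy, and a class of value functions offers no way to do this.

**From Refuting Models to Refuting Promises.** Our starting point is the work of Arora (2026) on policy regret in partially observable Markov games. That algorithm commits to an optimistic model until the data refute it. Its refutation threshold is raised so that the evidence behind each switch pays for the switch, and its errors are controlled by a capped eluder argument.

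We carry this design over with two changes. First, we test only the *promise* of the hypothesis, meaning the return it predicts. Second, we set the threshold at order $\sqrt K$. An error of size $v$ then appears about $\sqrt K/v$ times before it causes a switch, while about $1/v^2$ appearances would suffice to detect it. This surplus lets one eluder argument handle a wide band of error sizes, and $O(\log\log K)$ bands cover all sizes.

### 1.1 Our Contributions

**Upper bound via a shortfall test.** We obtain
$$\mathrm{Sw}(K)=O(dH\log\log K),\qquad \mathrm{Reg}(K)=O\big(H\sqrt{\beta dK}\,\log\log K\big),$$
where $\beta$ is the usual confidence radius. Up to the last factor, this is the regret of the fully adaptive algorithm GOLF (Jin et al., 2021). In the pointwise case the initial states may be adversarial.

**Matching lower bound.** The order $dH\log\log K$ cannot be improved. With a fixed initial state this holds for learners that deploy deterministic policies. With varying initial states we prove it for arbitrary randomized policies.

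**Extensions.** Under linear Bellman completeness we obtain the same rate with $d$ equal to the number of features, closing the gap between the bounds $\Omega(dH)$ and $O(dH\log K)$ of Qiao, Yin and Wang (2023). With a fixed initial state, we show that $O(dH(\log\log K)^4)$ batches *chosen in advance* suffice, where the previous general guarantee needed about $\sqrt K$. We also remove the completeness assumption in the roll-in case.

**Paper Organization.** Section 2 gives the model and a packing lemma. Sections 3 and 4 state the upper and lower bounds, and Section 5 the extensions. Related work and all proofs are in the appendices.

## 2. Problem Setup and Structural Results

### 2.1 Episodic MDPs and Switching Cost

The learner plays $K$ episodes of an unknown MDP with horizon $H$, an arbitrary state space and finitely many actions. At step $h$, the pair $z_h=(s_h,a_h)$ determines the law of the reward $r_h$ and the next state. Rewards are nonnegative and sum to at most $1$ along every trajectory. If episode $t$ starts at $s_1^t$ and uses policy $\pi^t$, then
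$$\mathrm{Reg}(K)=\sum_{t=1}^K\big[V^*(s_1^t)-V^{\pi^t}(s_1^t)\big],\qquad \mathrm{Sw}(K)=\#\{t<K:\pi^{t+1}\ne\pi^t\}.$$
A policy may use the history of the current episode. The Bellman operator is
$$(\mathcal T_hg)(z)=\mathbb E\big[r_h+\max_a g(s_{h+1},a)\mid z_h=z\big].$$

### 2.2 Function Classes and Assumptions

The learner knows a class $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$ of functions with values in $[-2,2]$, and we put $\mathcal F_{H+1}=\{0\}$. A hypothesis $f\in\mathcal F$ has a greedy policy $\pi_f$, a promise $V_f(s)=\max_af_1(s,a)$, and residuals
$$e_h^f=f_h-\mathcal T_hf_{h+1},\qquad |e_h^f|\le5.$$
We assume that maxima are attained and that ties are broken by a fixed measurable rule.

**Assumption 2.1 (Statistical Regularity).**

(a) *Realizability:* $Q^*\in\mathcal F$.

(b) *Generalized completeness:* there are known classes $\mathcal G_h\supseteq\mathcal F_h$, with values in $[-3,3]$, such that $\mathcal T_h\mathcal F_{h+1}\subseteq\mathcal G_h$.

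(c) *Finite covering:* each $\mathcal F_h$ and $\mathcal G_h$ contains a sup-norm $1/K$-net of size at most $N$.

These are the assumptions of GOLF, with a slightly wider range. For a failure probability $\delta\in(0,1)$, set
$$\iota=\log(9HK^2N^2/\delta),\qquad\beta=100\iota.$$

### 2.3 Bellman Eluder Dimension

A *query* is a distribution $\mu$ on state-action pairs, and $\mu e$ denotes the mean of $e$ under $\mu$.

**Definition 2.2 (Jin et al., 2021).** Fix a family of queries for each step. The Bellman eluder dimension at scale $\epsilon$ is the largest $n$ for which there are a step $h$, a number $v\ge\epsilon$, queries $\mu_1,\dots,\mu_n$ and hypotheses $f^1,\dots,f^n$ with
$$|\mu_ke_h^{f^k}|>v,\qquad\sum_{j<k}(\mu_je_h^{f^k})^2\le v^2\qquad\text{for all }k\le n.$$

This is the Q-type dimension. We consider both standard families of queries.

- **Roll-in.** The initial state is fixed, and the queries are the laws of $z_h$ under the policies $\pi_f$. We write $\mu_h^t$ for the law under $\pi^t$.
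- **Pointwise.** The initial states may be chosen by an adaptive adversary, and the queries are point masses. We write $\mu_h^t$ for the point mass at $z_h^t$.

**Assumption 2.3 (Low Dimension).** In one of these two settings, the dimension at scale $1/\sqrt K$ is at most a known integer $d\ge1$.

Throughout, $K\ge\max\{d,4\}$.

### 2.4 Capped Packing

A hypothesis that is held for a block of episodes is constrained only by earlier blocks. A single block can therefore contain many large errors. The next lemma bounds their number once each block's count is capped.

Consider finitely many ordered items, divided into consecutive blocks, and real numbers $a_{ts}$ indexed by pairs of items. For $v>0$ and $y\ge1$, call $t_1<\dots<t_n$ a *$(v,y)$-chain* if
$$|a_{t_kt_k}|>v,\qquad\sum_{j<k}a_{t_kt_j}^2\le v^2/y\qquad\text{for all }k\le n.$$

**Lemma 2.4 (Capped Packing).** Let $b>0$. Suppose every item $t$ satisfies $|a_{tt}|>v$ and $\sum_sa_{ts}^2\le b$, where $s$ ranges over the blocks before that of $t$. Suppose every $(v,y)$-chain has length at most $\ell$. Then, with $L=\lceil by/v^2\rceil$, the block sizes $m_k$ satisfy
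$$\sum_k\min\{m_k,L\}\le2\ell L.$$

In particular, at most $2\ell$ blocks reach the cap, however large those blocks are.

## 3. Algorithm and Upper Bound

After $u$ episodes, define the squared loss and the confidence set of GOLF:
$$\mathcal L_h^u(g,g')=\sum_{t\le u}\Big(g(z_h^t)-r_h^t-\max_ag'(s_{h+1}^t,a)\Big)^2,$$
$$\mathcal C_u=\Big\{f\in\mathcal F:\ \mathcal L_h^u(f_h,f_{h+1})\le\inf_{g\in\mathcal G_h}\mathcal L_h^u(g,f_{h+1})+4\beta\ \text{ for all }h\Big\}.$$

**Algorithm 1 (Optimism with a Shortfall Test).** Choose $\lambda\ge2$ and set $\tau=\lambda\sqrt{\beta K/d}$. Repeat the following epoch until $K$ episodes have been played.

1. **Confidence set construction.** Let $u$ be the number of episodes played so far. Freeze $\mathcal C_u$ for the epoch.
2. **Optimistic planning.** In episode $t$, follow $\pi_{f^t}$, where $f^t$ maximizes $V_f(s_1^t)$ over $\mathcal C_u$.
3. **Termination test.** Record the *shortfall* $D_t=V_{f^t}(s_1^t)-\sum_hr_h^t$. End the epoch as soon as its shortfalls sum to at least $\tau$.

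Step 2 defines one deterministic policy for the whole epoch. If the initial state is fixed, it is a single greedy Markov policy. Otherwise it also remembers the initial state of the episode.

### 3.1 Main Result: Upper Bound

Let $M$ be the smallest positive integer with $\lambda^{(3/2)^M}\ge K$.

**Theorem 3.1 (Switching Cost Upper Bound).** Let Assumptions 2.1 and 2.3 hold, and put $R=240\,dHM$. With probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathrm{Sw}(K)\le R,\qquad\mathrm{Reg}(K)\le2R\tau=480\,\lambda MH\sqrt{\beta dK}.$$

Taking $\lambda=2$ gives $O(dH\log\log K)$ switches. Taking $\lambda=K^\eta\ge2$ with $\eta\le1/2$ gives regret $\tilde O(K^{1/2+\eta})$ with $O(dH\log(1/\eta))$ switches. The switching bound can be made to hold surely by disabling the test after $R$ terminations.

The proof, in Appendix C, has four steps.

*The test bounds the regret of an epoch.* By optimism, regret is at most the total shortfall plus noise. Each epoch has shortfall below $\tau+2$.

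*Shortfall comes from residuals.* Up to noise, $D_t$ equals $\sum_h\mu_h^te_h^{f^t}$. We sort these terms into $M$ bands whose endpoints grow doubly exponentially.

*Few epochs reach a cap.* For each step and band, Lemma 2.4 allows at most $2d$ such epochs.

*The other epochs share a small budget.* Their residuals total $O(d\tau)$ for each step and band, and each termination uses up $\tau$.

## 4. Lower Bound

### 4.1 Hard Instance Construction

Fix $d\ge5$, $H\ge1$ and a regret allowance $\Lambda\sqrt K$ with $\Lambda\ge1$. Suppose that
$$m=\Big\lfloor\log_2\frac{\log K}{\log\big((66\Lambda)^2dH\big)}\Big\rfloor\ge1.$$
Define times and gaps by
$$t_0=1,\qquad t_{j+1}=t_j+\big\lceil64\Lambda\sqrt{Kt_j}\big\rceil,\qquad\alpha_j=\frac1{16\sqrt{t_j}}.$$
Both families below have an absorbing state *off*, which gives no reward.

**Family A (fixed initial state).** Episodes start in a state *on*, and the actions are $0,\dots,d-1$. Action $0$ stays in *on* and gives no reward. At step $h$, an action $a\ge1$ gives a Bernoulli reward with mean $p_{h,a}\in[1/4,3/4]$ and moves to *off*.

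**Family B (varying initial states).** The states are $x_{h,i}$ for $h\le H$ and $i\le\lfloor d/2\rfloor$. The actions are vectors $a\in\{\pm1\}^m$. An episode that starts at $x_{h,i}$ stays there without reward until step $h$. It then receives a Bernoulli reward with mean
$$\frac12+\sum_{j=0}^{m-1}\alpha_ja_j\sigma_j^{h,i},$$
where $\sigma^{h,i}\in\{\pm1\}^m$ is unknown, and moves to *off*. At later steps $x_{h,i}$ behaves like *off*. Each $x_{h,i}$ in turn is the initial state for $t_m$ consecutive episodes, and any remaining episodes start at *off*.

**Theorem 4.1 (Lower Bound).** Each family has common classes $\mathcal F,\mathcal G$ that satisfy Assumption 2.1 with $\log N=O(d\log K)$. Family A has dimension at most $d$ in both settings, and Family B has pointwise dimension at most $d$.

Suppose a learner has expected regret at most $\Lambda\sqrt K$ on every instance of the family. Then $\mathbb E[\mathrm{Sw}(K)]\ge dHm/12$ on some instance

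(a) of Family A, if the learner deploys deterministic policies, which it may choose at random;

(b) of Family B, with no restriction on its policies.

For regret $\mathrm{poly}(d,H,\log K)\sqrt K$, Theorems 3.1 and 4.1 give the switching cost $\Theta(dH\log\log K)$ whenever $K$ is large and $dH\le\exp(\sqrt{\log K})$. For regret $\tilde O(K^{1/2+\eta})$, with $\eta$ small and fixed, they give $\Theta(dH\log(1/\eta))$.

Part (a) adapts known arguments (Simchi-Levi and Xu, 2019; Qiao et al., 2022). Part (b) needs a different instance, because a randomized policy can try all the actions of Family A at once. Each state of Family B forces decisions at $m$ separate times, yet adds at most two to the dimension.

## 5. Extensions

The initial state is fixed throughout this section.

### 5.1 Bellman Rank and Linear Bellman Completeness

The dimension in Assumption 2.3 can itself grow with $K$. For linear classes it can carry a factor $\log K$. We now give bounds in terms of rank, which does not depend on $K$.

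The (Q-type) *Bellman rank* is at most $d$ if, for each $h$, the matrix $\big(\mathbb E_{\pi_g}[e_h^f(z_h)]\big)_{f,g\in\mathcal F}$ has rank at most $d$.

For a function $\psi$ at step $h$, define $Q^{h,\psi}$ by
$$Q_k^{h,\psi}=Q_k^*\ \ (k>h),\qquad Q_h^{h,\psi}=Q_h^*+\psi,\qquad Q_k^{h,\psi}=\mathcal T_kQ_{k+1}^{h,\psi}\ \ (k<h).$$
Call $\mathcal F$ *closed under perturbations* if $Q^{h,\psi}\in\mathcal F$ whenever $\psi=\pm e_h^f/5$ for some $f\in\mathcal F$.

**Theorem 5.1 (Bellman Rank).** Let Assumption 2.1 hold and let the Bellman rank be at most $d$. With probability at least $1-\delta$, Algorithm 1 has $\mathrm{Sw}(K)\le R$ and $\mathrm{Reg}(K)\le2R\tau$, where

(a) $R=O\big(dH(1+\log K/\log\lambda)\big)$ in general;

(b) $R=O\big(dH(M+\log(2dH)/\log\lambda)\big)$ if $\mathcal F$ is closed under perturbations.

An MDP is *linear Bellman complete* if there are known spaces $\Phi_h$ of bounded functions, each of dimension at most $d$, such that $\mathcal T_hg\in\Phi_h$ for all $g\in\Phi_{h+1}$ with $\|g\|_\infty\le1$. Here $\Phi_{H+1}=\{0\}$. This covers the case of zero inherent Bellman error (Zanette et al., 2020).

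**Corollary 5.2.** In a linear Bellman complete MDP, regret $\tilde O(dH\sqrt K)$ is attainable with $O(dH\log(2dH\log K))$ switches. For every fixed $c>0$, regret $\tilde O((dH)^{1+c}\sqrt K)$ is attainable with $O(dH\log\log K)$ switches.

Family A is linear Bellman complete, so the second switching bound is optimal for deterministic policies.

### 5.2 Schedules Fixed in Advance

In the batch model, the episodes are divided into intervals before learning starts. The learner uses one policy in each interval and sees the data when it ends.

Arora (2026) shows that plain optimism can suffer linear regret on a fixed geometric schedule, because an untested policy may receive a long batch. We avoid this by making each candidate pass tests of increasing length. When a candidate fails, a previously tested policy fills its remaining batches.

Take $R$ from Theorem 3.1 or 5.1, and assume $K\ge R+1$. Put
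$$J=\lceil\log_2\log_2K\rceil,\qquad n_*=\frac K{R+1},\qquad n_j=\big\lceil n_*^{1-2^{-j}}\big\rceil,\qquad\theta_j=\tau\sqrt{n_j/n_*}.$$

**Algorithm 2.** Start with an arbitrary greedy policy as the *incumbent*. Phase $i=1,\dots,J$ consists of $iR+1$ trials. Each of these trials consists of $i$ batches, of lengths $n_1,\dots,n_i$.

1. At the start of a trial, choose the candidate $f$ with the largest promise in the current confidence set.
2. Play $\pi_f$ batch by batch. It *fails level $j$* if the shortfall of batch $j$ is at least $\theta_j$, and *passes* otherwise.
3. After a failure, play the incumbent in the remaining batches of the trial. A candidate that passes all $i$ levels becomes the incumbent.

A final batch plays the incumbent. The schedule is truncated at episode $K$.

**Theorem 5.3 (Fixed Schedule).** Under the assumptions of the theorem that supplies $R$, Algorithm 2 uses at most $(R+1)J^3+1$ predetermined batches. With probability at least $1-\delta$, its regret is at most $7(R+1)J^3\tau$.

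Under Assumptions 2.1 and 2.3, this gives regret $\tilde O(H\sqrt{\beta dK})$ with $O(dH(\log\log K)^4)$ batches.

### 5.3 Learning without Completeness

**Theorem 5.4 (Realizability Alone).** Suppose $Q^*\in\mathcal F$, each $\mathcal F_h$ contains a $1/K$-net of size at most $N$, and Assumption 2.3 holds in the roll-in setting. With probability at least $1-\delta$, a variant of Algorithm 1 makes at most $R=240\,dHM$ switches and has regret at most $2R^{3/2}\tau$.

### 5.4 Computational Considerations

The termination test maintains one running sum. With a fixed initial state, Algorithm 1 solves at most $R+1$ optimistic planning problems. As with GOLF, we do not claim that these can be solved efficiently for general classes.

## 6. Conclusion

Under low Bellman eluder dimension, the switching cost of $\tilde O(\sqrt K)$ regret is $\Theta(dH\log\log K)$, and a test on collected rewards attains it. Three related questions are not settled here. We do not know whether Theorem 5.1(b) holds without the closure condition, whether randomized policies lower the cost when the initial state is fixed, or which power of $\log\log K$ is optimal for predetermined batches.

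---

**Organization of the appendices.** Appendix A discusses earlier work. Appendix B proves the packing lemma, Appendix C the upper bound, and Appendix D the lower bound. Appendices E, F and G prove the three extensions.

## A. Related Work

**Doubly Logarithmic Adaptivity.** Cesa-Bianchi et al. (2013) and Perchet et al. (2016) showed that doubly logarithmic adaptivity suffices for stochastic bandits. The lengths $n_j$ in Algorithm 2 come from this line of work. Qiao et al. (2022) and Zhang et al. (2022) treat switches and batches in tabular MDPs. Qiao and Wang (2023) carry the lower bounds over to linear MDPs.

**Linear Models.** Determinant doubling (Abbasi-Yadkori et al., 2011) gives $O(dH\log K)$ switches for linear MDPs (Gao et al., 2021; Wang et al., 2021) and under linear Bellman completeness (Qiao, Yin and Wang, 2023). With adversarial contexts, linear bandits need a nearly logarithmic number of switches (Ruan et al., 2021). This is consistent with Theorem 3.1, because their eluder dimension grows with $\log K$. It also explains why Corollary 5.2 fixes the initial state.

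**General Function Classes.** Kong et al. (2021) and Zhao et al. (2024) obtain polylogarithmic switching under stronger completeness assumptions. The latter use a cumulative eluder-type dimension, which contains a factor $\log K$ even for tabular problems. The closest result is that of Xiong et al. (2024), who switch when the empirical loss of the deployed hypothesis becomes too large. They also prove regret $\tilde O(\sqrt K+K/B)$ with $B$ predetermined batches.

| Reference | Setting | Switches |
|---|---|---|
| Qiao et al. (2022) | tabular, $S$ states and $A$ actions | $\Theta(HSA\log\log K)$ |
| Qiao, Yin and Wang (2023) | linear Bellman complete | $O(dH\log K)$ |
| Xiong et al. (2024) | pointwise dimension | logarithmic in $K$ |
| Theorems 3.1 and 4.1 | pointwise or roll-in dimension | $\Theta(dH\log\log K)$ |
| Corollary 5.2 and Theorem 4.1 | linear Bellman complete | $\Theta(dH\log\log K)$ |

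**Sources of the Technique.** We take from Arora (2026) the plan of pricing each termination in evidence and combining this with a capped eluder bound. That analysis uses dyadic scales and bounds the number of terminations by a square root of the number of episodes. Lemma 2.4 adapts the disjoint-subsequence argument of Russo and Van Roy (2013).

Predicted and collected rewards are also compared by Maillard et al. (2013), Jiang et al. (2017) and Dong et al. (2020). The last of these obtains $\sqrt K$ regret for the original, V-type Bellman rank, which we do not treat. Lemma C.1 is the standard analysis of GOLF, and the confidence set in Appendix G is that of OLIVE (Jiang et al., 2017).

## B. Proof of Lemma 2.4 (Capped Packing)

Keep the first $\min\{m_k,L\}$ items of block $k$. We distribute the kept items, in order, among $2L$ initially empty lists, so that every list remains a $(v,y)$-chain.

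When item $t$ arrives, at most $L-1$ lists contain an item of its own block. The other lists are disjoint subsets of earlier blocks. Fewer than $by/v^2\le L$ of them can have $\sum_sa_{ts}^2>v^2/y$. Some list therefore has $\sum_sa_{ts}^2\le v^2/y$, and we append $t$ to it.

At the end, each of the $2L$ lists has at most $\ell$ items. ∎

## C. Proof of Theorem 3.1

### C.1 Concentration

Consider any learner that follows $\pi_{f^t}$ in episode $t$, where $f^t\in\mathcal F$ is determined by the past and by $s_1^t$. Write
$$\Delta_t=V_{f^t}(s_1^t)-V^{\pi_{f^t}}(s_1^t).$$

**Lemma C.1.** Under Assumption 2.1, in either query setting, the following hold with probability at least $1-\delta$ for all $u\le K$, all $f\in\mathcal F$ and all intervals $I$ of episodes.

(i) If $\sum_{t\le u}e_h^f(z_h^t)^2\le\beta$ for every $h$, then $f\in\mathcal C_u$. In particular, $Q^*\in\mathcal C_u$.

(ii) If $f\in\mathcal C_u$, then for every $h$,
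$$\sum_{t\le u}e_h^f(z_h^t)^2\le10\beta,\qquad\sum_{t\le u}(\mu_h^te_h^f)^2\le22\beta.$$

(iii) The shortfalls satisfy
$$\Big|\sum_{t\in I}(D_t-\Delta_t)\Big|\le\sqrt{\beta|I|},\qquad\Big|\sum_{t\in I}\Big(D_t-\sum_h\mu_h^te_h^{f^t}\Big)\Big|\le\sqrt{H\beta|I|}.$$

*Proof.* Fix $h$, $g\in\mathcal G_h$ and $g'\in\mathcal F_{h+1}$. Put
$$e=g-\mathcal T_hg',\qquad e_t=e(z_h^t),\qquad\xi_t=r_h^t+\max_ag'(s_{h+1}^t,a)-\mathcal T_hg'(z_h^t).$$
Then $|e|\le6$. Given the history up to $z_h^t$, the variable $\xi_t$ is centered and lies in an interval of length $5$.

By Hoeffding's lemma, $\exp\big(\frac1{25}\sum_{t\le u}(\pm2e_t\xi_t-e_t^2/2)\big)$ is a supermartingale for either sign. By Ville's inequality, with probability at least $1-2\exp(-\iota)$,
$$\Big|\sum_{t\le u}2e_t\xi_t\Big|\le\tfrac12\sum_{t\le u}e_t^2+25\iota\qquad\text{for all }u.$$
Take a union bound over the steps and the nets. Passing to the nearest net points changes $e_t$ and $\xi_t$ by at most $2/K$, which costs an additive $56$. The difference of losses below equals $\sum_{t\le u}(e_t^2-2e_t\xi_t)$. Hence, for all $g,g',h,u$,
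$$\tfrac12\sum_{t\le u}e_t^2-\beta\ \le\ \mathcal L_h^u(g,g')-\mathcal L_h^u(\mathcal T_hg',g')\ \le\ \tfrac32\sum_{t\le u}e_t^2+\beta.\tag{1}$$

By completeness and (1), the infimum of $\mathcal L_h^u(\cdot,g')$ over $\mathcal G_h$ lies between $\mathcal L_h^u(\mathcal T_hg',g')-\beta$ and $\mathcal L_h^u(\mathcal T_hg',g')$. The upper bound in (1) now gives (i). The lower bound gives the first part of (ii), which implies the second part in the pointwise setting.

In the roll-in setting, use the inequality $\mathbb E\exp(-Y/36)\le\exp(-\mathbb EY/72)$, valid for $Y\in[0,36]$. Ville's inequality and the same nets give
$$\sum_{t\le u}\mu_h^t(e^2)\le2\sum_{t\le u}e_t^2+72\iota+72\le2\sum_{t\le u}e_t^2+2\beta.$$
Jensen's inequality completes (ii).

For (iii), given the past and $s_1^t$, the variable $D_t$ has mean $\Delta_t$ and lies in an interval of length $1$. The Azuma–Hoeffding inequality gives the first bound. Since the actions are greedy, telescoping gives
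$$D_t=\sum_h\big(e_h^{f^t}(z_h^t)-\xi_{t,h}\big),\tag{2}$$
where $\xi_{t,h}$ is the variable above with $g'=f_{h+1}^t$. In the pointwise setting, the second bound is Azuma–Hoeffding applied to the $H|I|$ variables $\xi_{t,h}$. In the roll-in setting, taking expectations in (2) gives
$$\Delta_t=\sum_h\mu_h^te_h^{f^t},\tag{3}$$
so the second bound follows from the first.

The total failure probability is at most $(3HN^2+4K^2)\exp(-\iota)\le\delta$. ∎

We work on this event from now on.

### C.2 Counting Refutations

A *block* is an interval of episodes in which every $f^t$ maximizes $V_f(s_1^t)$ over one set $\mathcal C_u$, built before the block starts. A sequence of disjoint blocks is *informed* if the data used for each block include all earlier blocks of the sequence. By Lemma C.1(ii), every episode $t$ of an informed sequence satisfies
$$\sum_{s\text{ in earlier blocks}}(\mu_h^se_h^{f^t})^2\le22\beta\qquad\text{for all }h.\tag{4}$$

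Fix $1\le n\le K$ and an informed sequence of total length at most $n$. Define
$$\theta=\lambda\sqrt{\beta n/d},\qquad y_i=\lambda^{(3/2)^i},\qquad v_i=\beta y_i^2/\theta.$$
These quantities satisfy
$$v_{i+1}=y_iv_i,\qquad v_0=\frac{d\theta}n=\lambda\sqrt{\frac{\beta d}n}\ge\frac1{\sqrt K},\qquad v_M\ge\frac{v_0y_M}\lambda>5.\tag{5}$$

Let $w_{t,h}=|\mu_h^te_h^{f^t}|$ and $W_t=\sum_hw_{t,h}$. For $0\le i<M$, the *class* $(h,i)$ consists of the episodes $t$ of the sequence for which
$$v_i<w_{t,h}\le v_{i+1}\qquad\text{and}\qquad w_{t,h}\ge\frac{W_t}{2H}.\tag{6}$$
Chains in this class refer to the numbers $a_{ts}=\mu_h^se_h^{f^t}$. The second condition in (6) is needed only in Appendix E.

**Proposition C.2 (Refutation Count).** Suppose every block has total shortfall at least $\theta$. Suppose every $(v_i,y_i)$-chain in class $(h,i)$ has length at most $\ell_i$. Then the number of blocks is at most
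$$3dH+237H\sum_{i<M}\ell_i.$$

*Proof.* Write $\bar\ell=\sum_{i<M}\ell_i$ and $L_i=\lceil22\beta y_i/v_i^2\rceil$. By (4), Lemma 2.4 applies to class $(h,i)$ with cap $L_i$.

**Full blocks.** Call a block *full* if, for some $(h,i)$, it contains at least $L_i$ members of that class. Each class makes at most $2\ell_i$ blocks full. So there are at most $2H\bar\ell$ full blocks.

**Residuals in the other blocks.** Let $S$ be the number of blocks that are not full, and let $U$ be the set of their episodes. If $L_i=1$, then $U$ contains no member of class $(h,i)$. If $L_i\ge2$, then $L_i\le44\beta y_i/v_i^2$, and $U$ contains at most $2\ell_iL_i$ members. Their weights $w_{t,h}$ sum to at most
$$2\ell_iL_iv_{i+1}\le\frac{88\ell_i\beta y_i^2}{v_i}=88\ell_i\theta.$$

Since $w_{t,h}\le5<v_M$, a pair $(t,h)$ that belongs to no class has $w_{t,h}\le v_0$ or $w_{t,h}<W_t/(2H)$. Such pairs contribute at most $Hv_0+W_t/2$ to $W_t$. Summing over $U$ and rearranging,
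$$\sum_{t\in U}W_t\le2Hnv_0+176H\bar\ell\theta=(2dH+176H\bar\ell)\,\theta.$$

**The price of each refutation.** By Lemma C.1(iii) and Cauchy–Schwarz,
$$S\theta\le\sum_{t\in U}D_t\le\sum_{t\in U}W_t+\sqrt{H\beta nS}.$$
The last term equals $(\theta/\lambda)\sqrt{dHS}$, which is at most $\theta(dH+S)/4$. Therefore $S\le3dH+235H\bar\ell$. Adding the full blocks proves the claim. ∎

### C.3 Summing Over Epochs

A $(v_i,y_i)$-chain satisfies Definition 2.2 with $v=v_i$, and $v_i\ge1/\sqrt K$ by (5). Under Assumption 2.3 we may thus take $\ell_i=d$. With $R=240\,dHM$, Proposition C.2 gives the following statement.

> **(★)** For every $1\le n\le K$, an informed sequence of total length at most $n$, all of whose blocks have shortfall at least $\lambda\sqrt{\beta n/d}$, has at most $R$ blocks.

The epochs ended by the test form such a sequence with $n=K$. Hence $\mathrm{Sw}(K)\le R$, and there are at most $R+1$ epochs.

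Since $D_t\le2$, each epoch has shortfall below $\tau+2$. Since $Q^*$ lies in every confidence set, the regret of episode $t$ is at most $\Delta_t$. By Lemma C.1(iii),
$$\mathrm{Reg}(K)\le\sum_tD_t+\sqrt{\beta K}\le(R+1)(\tau+2)+\sqrt{\beta K}\le2R\tau.\tag{7}$$
The last step uses $\tau\ge20$, $\sqrt{\beta K}\le\tau\sqrt d/2$ and $R\ge240d$. ∎

## D. Proof of Theorem 4.1 (Lower Bound)

**The windows fit.** Put $A=(66\Lambda)^2K$. If $t_j\le K$, then $65t_j\le t_{j+1}\le\sqrt{At_j}$. The definition of $m$ gives $K^{2^{-m}}\ge(66\Lambda)^2dH$. By induction,
$$t_j\le A^{1-2^{-j}}\le\frac K{dH}\qquad(j\le m).$$
For $j<m$ we also have
$$\alpha_{j+1}\le\alpha_j/8,\qquad\alpha_j(t_{j+1}-t_j)\ge4\Lambda\sqrt K.\tag{8}$$
In particular, all Bernoulli means in Family B lie in $[1/4,3/4]$.

**A testing bound.** Consider two instances whose Bernoulli means differ by at most $2\alpha_j$. Consider a history, including the learner's random seed, in which the instances can differ during at most $t_j$ episodes. The Bernoulli divergence satisfies $\mathrm{KL}(p,q)\le(p-q)^2/(q(1-q))$. By the chain rule, the two laws of the history have divergence at most $\frac{64}3t_j\alpha_j^2=\frac1{12}$. Pinsker's inequality gives
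$$\mathrm{TV}\le1/4.\tag{9}$$

**Assumption verification for Family A.** Let $\mathcal F_h$ and $\mathcal G_h$ consist of all functions that vanish at *off* and are bounded by $2$ and $3$ respectively. These are balls in a $d$-dimensional space, so Assumption 2.1 holds with $N\le(1+6K)^d$.

Transitions are deterministic, so the queries are point masses in both settings. A sequence as in Definition 2.2 cannot use *off* and cannot repeat a point. The dimension is therefore at most $d$.

**Proof of (a).** Call the pairs $(h,a)$ with $a\ge1$ *arms*. There are $(d-1)H\ge4$ arms, and a deterministic policy pulls at most one. Let $P_0$ be the instance in which all means are $1/2$.

Fix an arm and an index $j<m$. Let $E$ be the event that the arm is not pulled in episodes $t_j+1,\dots,t_{j+1}$. Let $P_1$ be the instance that raises its mean by $\alpha_j$. Under $P_1$, the event $E$ entails regret at least $4\Lambda\sqrt K$ by (8). Hence $P_1(E)\le1/4$.

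Given the seed and the first $t_j$ episodes, $E$ has the same probability in both instances, because they agree until the arm is pulled again. So (9) gives $P_0(E)\le1/2$.

Under $P_0$, the expected number of distinct arms pulled in the window is thus at least $(d-1)H/2$. The expected number of switches inside the window is at least $(d-1)H/2-1\ge dH/12$. Summing over the $m$ windows proves (a).

**Assumption verification for Family B.** Let $\mathcal F_h=\mathcal G_h$ consist of the functions $Q_h^*$ of all instances. It has at most $2^{dm}$ elements. The maximum of such a function over actions does not depend on the signs. Hence $\mathcal T_hf_{h+1}=Q_h^*$ for every $f$, and Assumption 2.1 holds.

A residual at step $h$ vanishes outside the states $x_{h,i}$. At such a state it has the form $\sum_j\alpha_ja_j(\sigma_j'-\sigma_j)$. If it is nonzero, let $j$ be the first index at which the signs differ. By (8), its absolute value lies in $[\frac{12}7\alpha_j,\frac{16}7\alpha_j]$ at every action. Since $2\cdot12^2>16^2$, the squares of any two of its values sum to more than the square of a third. So each state occurs at most twice in a sequence as in Definition 2.2, and the dimension is at most $2\lfloor d/2\rfloor\le d$.

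**Proof of (b).** Draw all signs independently and uniformly. Fix a state $x_{h,i}$ and an index $j<m$, and number the episodes that start at this state from $1$.

Let $Y\in[0,1]$ be the probability that the policy of episode $t_j$ chooses $a_j\ne\sigma_j^{h,i}$. Conditioning on all other signs and applying (9) gives $\mathbb EY\ge3/8$.

Let $E'$ be the event that the policy changes somewhere between episodes $t_j$ and $t_{j+1}$. Outside $E'$, the regret is at least
$$2\alpha_j(t_{j+1}-t_j)Y\ge8\Lambda\sqrt K\,Y.$$
The regret allowance therefore gives $3/8-P(E')\le1/8$, that is, $P(E')\ge1/4$.

There are $\lfloor d/2\rfloor Hm$ windows, and they involve disjoint sets of switches. The expected number of switches, averaged over the signs, is at least $dHm/12$. Some choice of signs attains this bound. ∎

## E. Proof of Theorem 5.1 and Corollary 5.2

We use roll-in queries and bound the chain lengths in Proposition C.2. The first lemma is an elliptic potential argument, like the sign-witness lemma of Arora (2026). We keep track of the margin $y$ and of the size of the entries.

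**Lemma E.1.** Let $A$ be an $n\times n$ matrix of rank at most $d$, with $n\ge1$, and let $y\ge2$. Suppose all entries are at most $\rho$ in absolute value, and that $|A_{kk}|\ge1$ and $\sum_{j<k}A_{kj}^2\le1/y$ for every $k$. Then
$$n\le4d\Big(1+\frac{\log(6d\rho^2)}{\log y}\Big).$$

*Proof.* Using an orthonormal basis of the row space, write $A_{kj}=\langle w_k,x_j\rangle$ in dimension at most $d$, with
$$\sum_jx_jx_j^\top=I,\qquad\|w_k\|^2=\sum_jA_{kj}^2\le n\rho^2.$$
Let $U_k=(ny\rho^2)^{-1}I+\sum_{j\le k}x_jx_j^\top$. Then $w_k^\top U_{k-1}w_k\le2/y$, so Cauchy–Schwarz gives $x_k^\top U_{k-1}^{-1}x_k\ge y/2$. Consequently
$$y^{n/2}\le(1+y/2)^n\le\frac{\det U_n}{\det U_0}\le(2ny\rho^2)^d.$$
With $q=n/d$, this reads $\frac q2\log y\le\log q+\log y+\log(2d\rho^2)$. Substitute the elementary bound $\log q\le1+\frac q4\log2$ and rearrange. ∎

**Part (a).** Given a $(v_i,y_i)$-chain, apply the lemma to $A_{kj}=a_{t_kt_j}/v_i$, with $\rho=5/v_0$. By (5), $6d\rho^2\le K$. We may therefore take
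$$\ell_i=4d\Big(1+\frac{\log K}{\log y_i}\Big).$$

For part (b), we show that an optimistic hypothesis has small residuals under every good policy, including policies that have not yet been played.

**Lemma E.2.** Let $\mathcal F$ be closed under perturbations, and let $f$ maximize the promise over $\mathcal C_u$. Then, for every policy $\pi$ and step $h$,
$$\big|\mathbb E_\pi e_h^f(z_h)\big|\le5\big(V_f(s_1)-V^\pi(s_1)\big).$$

*Proof.* Let $\psi=\pm e_h^f/5$ and $g=Q^{h,\psi}\in\mathcal F$. The residual of $g$ is $\psi$ at step $h$ and zero elsewhere. By Lemma C.1(ii), $\sum_{t\le u}\psi(z_h^t)^2\le\beta$. So $g\in\mathcal C_u$ by Lemma C.1(i). Optimism and dynamic programming give
$$V_f(s_1)\ge V_g(s_1)\ge\mathbb E_\pi\Big[\sum_{k<h}r_k+Q_h^*(z_h)+\psi(z_h)\Big]\ge V^\pi(s_1)+\mathbb E_\pi\psi(z_h).$$
Using both signs proves the claim. ∎

**Part (b).** Let $t$ and $s$ belong to class $(h,i)$, in either order. By (3) and (6), both $\Delta_t$ and $\Delta_s$ are at most $2Hv_{i+1}$. Also $V^{\pi^t}\le V^*\le V_{f^s}$ at the initial state. Lemma E.2 gives
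$$|a_{ts}|\le5\big(V_{f^t}(s_1)-V^{\pi^s}(s_1)\big)\le5(\Delta_t+\Delta_s)\le20Hy_iv_i.$$
Lemma E.1 now applies with $\rho=20Hy_i$, so we may take
$$\ell_i=4d\Big(3+\frac{\log(2400\,dH^2)}{\log y_i}\Big).$$

**Conclusion.** In either part, define $R=\lceil3dH+237H\sum_{i<M}\ell_i\rceil$. Since $\sum_i1/\log y_i\le3/\log\lambda$ and $M=O(1+\log K/\log\lambda)$, it has the stated order. Proposition C.2 gives (★) with this $R$, and the switching bound and (7) follow as before. ∎

**Proof of Corollary 5.2.** For $g\in\Phi_{h+1}$ and any $c_0>\|g\|_\infty$,
$$\mathcal T_hg=\mathcal T_h0+c_0\big(\mathcal T_h(g/c_0)-\mathcal T_h0\big)\in\Phi_h.$$
Let $\mathcal F_h$ and $\mathcal G_h$ be the sup-norm balls of radii $2$ and $3$ in $\Phi_h$. Assumption 2.1 holds with $N\le(1+6K)^d$, so $\beta=\tilde O(d)$. The residuals lie in $\Phi_h$, so the Bellman rank is at most $d$.

If $\psi=\pm e_h^f/5$, then each $Q_k^{h,\psi}$ lies in $\Phi_k$ and is within $1$ of $Q_k^*$. Thus $\mathcal F$ is closed under perturbations. Apply Theorem 5.1(b), first with $\lambda=2$ and then with $\lambda=2(dH)^c$. ∎

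## F. Proof of Theorem 5.3 (Fixed Schedule)

The batch lengths do not depend on the data. Their number is at most
$$1+\sum_{i\le J}i(iR+1)\le1+(R+1)J^3.$$
We work on the event of Lemma C.1, on which (★) holds.

**Every completed phase produces an incumbent.** Suppose level $j$ is failed $R+1$ times. The failed batches belong to different trials, so they form an informed sequence. Its total length is $n=(R+1)n_j\le K$, and each of its blocks has shortfall at least $\theta_j=\lambda\sqrt{\beta n/d}$. This contradicts (★).

Each level is therefore failed at most $R$ times. So at least one of the $iR+1$ candidates of phase $i$ passes all its levels.

**Passing certifies a policy.** Suppose $f$ passes level $j$. Optimism and Lemma C.1(iii) give
$$V^*(s_1)-V^{\pi_f}(s_1)\le\frac{\theta_j+\sqrt{\beta n_j}}{n_j}\le\frac{2\theta_j}{n_j}=\frac{2\tau}{\sqrt{n_*n_j}}=:\epsilon_j.$$
The numbers $\epsilon_j$ are nonincreasing.

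**Regret of each batch.** A batch at level $1$ costs at most $n_1\le2\sqrt{n_*}\le\tau$.

A batch at level $j\ge2$ of phase $i$ is played by a candidate that passed level $j-1$, or by an incumbent that passed level $i-1\ge j-1$. It costs at most $n_j\epsilon_{j-1}\le4\tau$.

Finally, $n_J\ge n_*/2$, so the last batch costs at most $K\epsilon_J\le3(R+1)\tau$. Summing gives the bound, and truncating the schedule only removes nonnegative terms. ∎

## G. Proof of Theorem 5.4 (Realizability Alone)

For an interval $I$ of episodes, define the observable quantity
$$Z_{I,h}(f)=\sum_{t\in I}\Big(f_h(z_h^t)-r_h^t-\max_af_{h+1}(s_{h+1}^t,a)\Big).$$
Run Algorithm 1 with threshold $\sqrt R\,\tau$. As the confidence set, use all $f$ that satisfy $|Z_{I,h}(f)|\le\sqrt{\beta|I|}$ for every completed epoch $I$ and every $h$.

Each summand lies in $[-5,4]$ and has conditional mean $\mu_h^te_h^f$. Azuma–Hoeffding, with a union bound over intervals, steps and nets, gives
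$$\Big|Z_{I,h}(f)-\sum_{t\in I}\mu_h^te_h^f\Big|\le9\sqrt{|I|\iota/2}+4\le\sqrt{\beta|I|}$$
for all $I,h,f$. Lemma C.1(iii) does not use completeness. These two events fail with total probability at most $(2HK^2N^2+2K^2)\exp(-\iota)\le\delta$.

On both events, $Q^*$ is never removed. The query $\mu_h^t$ is constant within an epoch. So every surviving $f$ satisfies
$$\sum_{t\in I}(\mu_h^te_h^f)^2\le4\beta$$
for each completed epoch $I$. During the first $R+1$ epochs, inequality (4) therefore holds with $\beta$ replaced by $\beta'=R\beta$.

The proof of Proposition C.2, with $\ell_i=d$, uses the confidence sets only through (4). It remains valid with $\beta'$ in place of $\beta$, and its conclusion does not depend on this radius. The threshold is $\sqrt R\,\tau=\lambda\sqrt{\beta'K/d}$, so the test cannot end $R+1$ epochs.

Hence there are at most $R$ switches. Inequality (7), with the new threshold, bounds the regret by $2R^{3/2}\tau$. ∎
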